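# A Short Proof and a Correction of the Cosine Similarity Bound for Projection-Based Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Li et al. (2021) bounds the expected cosine similarity between a true gradient and its estimate from sign queries made through a nonlinear projection. We give a short proof built on one geometric fact: the first moment of a spherical cap is the volume of its base. No coordinate density, special function, or second derivative is needed. The statement itself needs a qualification, because *the published lower bound is false if the step size is unrestricted*. We give an example in which that bound is positive and the expected cosine is negative. We prove the published upper bound and a corrected lower bound at every admissible step size. We then recover the published lower bound, with its exact constants, for isometric projections and for every admissible projection once the step size is small enough.

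## 1 Introduction

A boundary-based blackbox attack sees only predicted labels. To find a useful direction, it perturbs a point on the decision boundary at random and averages the perturbations, each signed by the label it produces. Drawing the perturbations through a map from a low-dimensional space can save many queries. Theorem 1 of Li et al. (2021) quantifies the accuracy of this estimator for smooth, possibly nonlinear maps. We ask two questions about that theorem: *How much computation does it need? When does its lower bound hold?*

The published proof has four lemmas. They derive the density of a spherical coordinate, nest two second-order Taylor expansions, evaluate Beta integrals, and bound a constant by Gamma-function recurrences. We use two lemmas of a few lines each, and then bound the contribution of each query separately. This also avoids a sign error in the last step of the published proof.

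**Contributions:** (1) We give a short, self-contained proof of two-sided cosine bounds, with a smaller curvature term and a narrower range for the dimensional constant. (2) We deduce the published inequality for all sufficiently small step sizes, and at every admissible step size for isometric projections. (3) We show that its unrestricted form is false, so no proof can dispense with a qualification.

**Related Work:** Chen et al. (2020) split the sphere into two caps, where the queried sign is reliable, and a band, where it may be wrong. The analysis of QEBA (Li et al., 2020) combines this split with orthonormal sampling and integrates the coordinate density to treat linear isometries. That proof and its extension by Li et al. (2021) are the closest to ours, and we keep their split and their use of orthonormality. Ma et al. (2025) compute the expected cosine when all signs are exact and there is no projection. Zhang et al. (2021) allow nonlinear projections, but study a different estimator under an additional alignment assumption.

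Our tools are classical. The cap identity is a case of Cauchy's projection formula, known in rendering as Malley's method (Pharr et al., 2016). We also use the usual integration of a Lipschitz gradient along a segment (Nesterov, 2004) and the Gaussian representation of a uniform direction (Muller, 1959). We know of no earlier counterexample to the published bound.

## 2 Problem Definition

Let $\mathbf f:\mathbb R^n\to\mathbb R^m$ be the projection, with $2\le n\le m$, and let $S:\mathbb R^m\to\mathbb R$ be the function whose sign can be queried. Fix $x_0$ with $S(\mathbf f(x_0))=0$ and a step size $\delta>0$. Write
$$
J=\nabla\mathbf f(x_0),\qquad g=\nabla S(\mathbf f(x_0)),\qquad p=J^{\mathsf T}g .
$$
We use the Euclidean norm for vectors and the operator norm for matrices. A query returns $\pm1$, with $\operatorname{sgn}0=1$.

**Definition 1 (Projection-Based Gradient Estimator).** Let $u_1,\dots,u_B$ be a uniformly random orthonormal family in $\mathbb R^n$, where $1\le B\le n$. Set
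$$
s_i=\operatorname{sgn}S(\mathbf f(x_0+\delta u_i)),\qquad
\widetilde{\nabla S}=\frac1B\sum_{i=1}^B s_iJu_i,\qquad
C=\cos\langle\widetilde{\nabla S},g\rangle .
$$

**Assumptions.** We work under the hypotheses of Li et al. (2021). On the ball of radius $\delta$ about $x_0$, the map $\mathbf f$ is $L_{\mathbf f}$-Lipschitz and has a $\beta_{\mathbf f}$-Lipschitz Jacobian. On the ball of radius $L_{\mathbf f}\delta$ about $\mathbf f(x_0)$, the function $S$ is $L_S$-Lipschitz and has a $\beta_S$-Lipschitz gradient. The quantity
$$
\omega=\underbrace{\tfrac12\delta\,(\beta_{\mathbf f}L_S+\beta_SL_{\mathbf f}^2)}_{\omega_0}
+\tfrac12\delta^2\beta_{\mathbf f}\beta_SL_{\mathbf f}+\tfrac18\delta^3\beta_{\mathbf f}^2\beta_S
$$
satisfies $\omega\le\|p\|$. Let $l_{\mathbf f}$ be the smallest singular value of $J$. The published bound divides by $l_{\mathbf f}$ and $\|p\|$, so both are taken to be positive.

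**Definition 2 (Bound Parameters).** For $u$ uniform on the unit sphere of $\mathbb R^n$, let $c_n=\sqrt n\,\mathbb E|\langle u,e_1\rangle|$. This is the constant that Li et al. (2021) express through the Beta function. Put
$$
t=\frac{\omega}{\|p\|},\qquad q=(1-t^2)^{(n-1)/2},\qquad
K=\frac{\|p\|}{\|g\|}\sqrt{\frac Bn}\;c_n .
$$

In this notation, the published theorem asserts that $c_n\in(2/\pi,1)$ and
$$
(2q-1)\frac K{L_{\mathbf f}}\;\le\;\mathbb E\,C\;\le\;\frac K{l_{\mathbf f}} .\tag{P}
$$

## 3 Analysis of the Gradient Estimator

We first state a bound that needs no further hypotheses, and then compare it with (P).

### 3.1 General Cosine Similarity Bound

**Theorem 1 (General Bound).** *Under the assumptions of Section 2, $c_n\in(\sqrt{2/\pi},1)$ and*
$$
\left(\frac q{L_{\mathbf f}}-\frac{1-q}{l_{\mathbf f}}\right)K\;\le\;\mathbb E\,C\;\le\;\frac K{l_{\mathbf f}} .\tag{1}
$$

*Proof sketch.* The cosine is a sum of $B$ terms, weighted by the heights of the $u_i$ along $p$. A term has the correct sign whenever its absolute height exceeds $t$. The two caps where this happens carry the fraction $q$ of the expected absolute height, because their bases are $(n-1)$-dimensional balls of radius $\sqrt{1-t^2}$. The complete proof is in Appendix A.

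*Remark.* The proof also works with $\omega_0\le\omega$ in place of $\omega$, and with $\|J\|\le L_{\mathbf f}$ in place of the denominator $L_{\mathbf f}$. Neither change weakens (1).

### 3.2 The Published Bound under Different Projections

The lower bounds in (P) and (1) differ by $K(1-q)(1/l_{\mathbf f}-1/L_{\mathbf f})$, which is $O(\delta^2)$ when the functions and constants are fixed.

**When does the published lower bound hold?**

**Corollary 1 (Recovery of the Published Bound).** *Under the assumptions of Section 2:*

*(a) If $l_{\mathbf f}=L_{\mathbf f}$, as for a linear isometry, then (P) holds.*

*(b) For every projection, (P) holds with $\max(C,0)$ in place of $C$.*

*(c) Fix any $\mathbf f,S,x_0,B$ and their Lipschitz and smoothness constants. There is $\delta_*>0$ such that (P) holds for all $0<\delta<\delta_*$.*

*Remark.* Lemma 2 of Li et al. (2021) carries the proviso $0<\delta\ll1$, which their theorem omits. If the theorem is read with that proviso, meaning small enough for the given functions, then (c) is the full theorem. Part (a) contains the QEBA bound with the projected gradient norm $\|p\|$, in the form given by Li et al. (2021). The proof is in Appendix B.

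**Can the qualification be removed?**

It cannot. The published proof ends by multiplying a bound of the form $1/L_{\mathbf f}\le R\le1/l_{\mathbf f}$ by the cosine measured in $\mathbb R^n$. That cosine can be negative, and then the inequalities reverse. The next result shows that this affects the conclusion as well as the argument.

**Theorem 2 (Existence of a Counterexample).** *Let $n=m=2$ and $B=1$. For every $\delta>0$ and $\tau>0$, there are $\mathbf f$ and $S$ satisfying the assumptions of Section 2 with $t<\tau$ and*
$$
\mathbb E\,C\;<\;0\;<\;(2q-1)K/L_{\mathbf f}.
$$

*Proof sketch.* We make $J$ nearly annihilate one direction, and bend $\mathbf f$ so that queries near that direction return the wrong sign. Normalizing the estimate gives those queries a dominant weight. Appendix C has the calculation.

*Remark.* The expectation and the claimed bound have opposite signs, so no other positive value of $c_n$ repairs (P). The threshold in Corollary 1(c) must also depend on the functions. Our example is nonlinear. We do not settle whether (P) holds at every admissible step size for linear projections with unequal singular values.

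## 4 Conclusion

The cosine bounds for projection-based gradient estimation follow from the chain rule and the scaling of the volume of a ball. The published upper bound holds as stated. The published lower bound holds for small step sizes but fails in general, and (1) replaces it over the whole admissible range.

## Appendix A: Proof of the General Bound

Let $v=p/\|p\|$ and $a_i=\langle u_i,v\rangle$.

**Lemma 1.** *If $|a_i|>t$, then $s_ia_i=|a_i|$.*

*Proof.* Put $h(x)=S(\mathbf f(x_0+x))$. For $\|x\|<\delta$, the point $y=\mathbf f(x_0+x)$ lies within $L_{\mathbf f}\|x\|$ of $\mathbf f(x_0)$. Hence
$$
\nabla h(x)-p=\nabla\mathbf f(x_0+x)^{\mathsf T}\big(\nabla S(y)-g\big)+\big(\nabla\mathbf f(x_0+x)-J\big)^{\mathsf T}g
$$
has norm at most $(\beta_SL_{\mathbf f}^2+\beta_{\mathbf f}L_S)\|x\|$. Since $h(0)=0$, integrating from $0$ to $\delta u_i$ gives
$$
\big|h(\delta u_i)-\delta\|p\|a_i\big|\le\delta\omega_0\le\delta\|p\|t .
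$$
So $h(\delta u_i)$ has the sign of $a_i$ when $|a_i|>t$. ∎

**Lemma 2.** *Let $u$ be uniform on the unit sphere and $a=\langle u,v\rangle$. Then*
$$
\mathbb E\big[\,|a|\,\mathbf 1_{\{|a|>t\}}\big]=q\,\mathbb E|a| .
$$

*Proof.* The cap $\{a>t\}$ is a graph over the ball of radius $\sqrt{1-t^2}$ in $v^\perp$. Its unit normal at $u$ is $u$, so projection onto $v^\perp$ multiplies the area element $dA$ by $\langle u,v\rangle=a$. Thus $\int_{\{a>t\}}a\,dA$ is the volume of that ball. By scaling, this is $(1-t^2)^{(n-1)/2}$ times its value at $t=0$. The opposite cap is symmetric. ∎

*Proof of Theorem 1.* The vector $w=B^{-1/2}\sum_is_iu_i$ has unit length, so $l_{\mathbf f}\le\|Jw\|\le L_{\mathbf f}$. The estimator is a positive multiple of $Jw$, and therefore
$$
C=\frac{\langle Jw,g\rangle}{\|Jw\|\,\|g\|}=\frac{\|p\|}{\|g\|\sqrt B}\sum_{i=1}^B\frac{s_ia_i}{\|Jw\|}.\tag{2}
$$
By Lemma 1, each summand satisfies
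$$
\frac{|a_i|\,\mathbf 1_{\{|a_i|>t\}}}{L_{\mathbf f}}-\frac{|a_i|\,\mathbf 1_{\{|a_i|\le t\}}}{l_{\mathbf f}}
\;\le\;\frac{s_ia_i}{\|Jw\|}\;\le\;\frac{|a_i|}{l_{\mathbf f}} .\tag{3}
$$
Each $u_i$ is uniform on the sphere, and $\mathbb E|a_i|=c_n/\sqrt n$. Taking expectations in (3) with Lemma 2 and summing in (2) gives (1).

It remains to bound $c_n$. A standard Gaussian vector $Z\in\mathbb R^n$ has a uniform direction independent of its length. Also $\mathbb E\|Z\|^2=n$, and $\mathbb E a^2=1/n$ by symmetry. Two applications of the strict Cauchy–Schwarz inequality give
$$
\sqrt{2/\pi}=\mathbb E|Z_1|=\mathbb E\|Z\|\;\mathbb E|a|\;<\;\sqrt n\,\mathbb E|a|=c_n\;<\;\sqrt{n\,\mathbb Ea^2}=1. \qquad∎
$$

## Appendix B: Proof of the Recovery of the Published Bound

*Proof of Corollary 1.* (a) When $l_{\mathbf f}=L_{\mathbf f}$, the inequalities (1) and (P) coincide.

(b) Whatever the sign of $\sum_is_ia_i$, equation (2) gives
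$$
\max(C,0)\ge\frac{\|p\|}{L_{\mathbf f}\|g\|\sqrt B}\sum_is_ia_i .
$$
Lemmas 1 and 2 give $\mathbb E[s_ia_i]\ge(2q-1)c_n/\sqrt n$, which proves the lower bound. The pointwise upper bound on $C$ from (2) and (3) is nonnegative, so it also bounds $\max(C,0)$.

(c) Constants valid at one radius remain valid at smaller radii, and $t\to0$ as $\delta\to0$. By (a), we may assume $l_{\mathbf f}<L_{\mathbf f}$. Then
$$
\{x:\|Jx\|=L_{\mathbf f}\|x\|\}=\ker\big(L_{\mathbf f}^2I-J^{\mathsf T}J\big)
$$
is a proper subspace. Each of the $2^B$ vectors $B^{-1/2}\sum_i\pm u_i$ is uniform on the sphere, so almost surely none lies in it. In particular, $w_*=B^{-1/2}\sum_i\operatorname{sgn}(a_i)u_i$ satisfies $\|Jw_*\|<L_{\mathbf f}$ almost surely.

Almost surely all $a_i$ are nonzero, and then Lemma 1 gives $s_i=\operatorname{sgn}a_i$ for all small $\delta$. Bounded convergence in (2) yields
$$
\lim_{\delta\to0}\mathbb E\,C=\frac{\|p\|}{\|g\|\sqrt B}\;\mathbb E\,\frac{\sum_i|a_i|}{\|Jw_*\|}\;>\;\frac K{L_{\mathbf f}} .
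$$
Since $2q-1\le1$, the lower bound in (P) holds for all small $\delta$. The upper bound is part of Theorem 1. ∎

## Appendix C: Proof of Existence of a Counterexample

*Proof of Theorem 2.* Fix $0<\eta\le\min(1/4,\tau/3)$, and let $0<\varepsilon\le\eta$. Take $x_0=0$ and
$$
\mathbf f(x)=\Big(x_1,\;\varepsilon x_2\big(1-2|x_2|/\delta\big)\Big),\qquad
S(y)=y_1+\frac\eta\varepsilon\,y_2 .
$$

**The assumptions hold.** The Jacobian is $\nabla\mathbf f(x)=\operatorname{diag}\big(1,\varepsilon(1-4|x_2|/\delta)\big)$. Its second entry lies in $[-3\varepsilon,\varepsilon]$ when $\|x\|\le\delta$. We have $g=(1,\eta/\varepsilon)$, $p=(1,\eta)$ and $l_{\mathbf f}=\varepsilon$, and we may take
$$
L_{\mathbf f}=1,\qquad\beta_{\mathbf f}=4\varepsilon/\delta,\qquad L_S=\|g\|,\qquad\beta_S=0 .
$$
Thus $\omega=2\sqrt{\varepsilon^2+\eta^2}<3\eta$, so $t<\min(3/4,\tau)$. Consequently $q=\sqrt{1-t^2}>1/2$, and the lower bound in (P) is positive.

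**The expected cosine is negative.** Write the query direction as $(\cos\theta,\sin\theta)$. Since $S\circ\mathbf f$ is odd, reversing this direction almost surely leaves $C$ unchanged. We may therefore take $\theta$ uniform on $(0,\pi)$. Then $z=\cot\theta$ has density $1/(\pi(1+z^2))$, and (2) becomes
$$
\|g\|\,C=\operatorname{sgn}\!\left(z+\eta-\frac{2\eta}{\sqrt{1+z^2}}\right)\frac{z+\eta}{\sqrt{z^2+\varepsilon^2}} .
$$

For $|z|>\eta/2$, the right side is at most $(|z|+\eta)/|z|\le3$.

For $|z|\le\eta/2\le1/8$, we have
$$
\frac\eta2\le z+\eta\le\frac{3\eta}2<\frac{2\eta}{\sqrt{1+z^2}},
$$
so the sign is $-1$. The density of $z$ exceeds $1/4$ on this interval.

Combining the two ranges and using $\operatorname{arsinh}x\ge\ln(2x)$ gives
$$
\|g\|\,\mathbb E\,C\;\le\;3-\frac\eta8\int_{-\eta/2}^{\eta/2}\frac{dz}{\sqrt{z^2+\varepsilon^2}}
\;=\;3-\frac\eta4\operatorname{arsinh}\frac\eta{2\varepsilon}
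\;\le\;3-\frac\eta4\ln\frac\eta\varepsilon .
$$
This is negative whenever $\varepsilon<\eta\,e^{-12/\eta}$. ∎
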